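\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rmk}{Remark}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Rs}{R_{\mathrm{sum}}}
\newcommand{\Sz}{\Sigma_{\mathbf{z}}}

\begin{document}

\title{Synthesis of Gaussian Trees with Sign Inputs:\\ The Optimal Rate Region and the Suboptimality of Gaussian Codebooks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Moharrer, Wei, Amariucai and Deng gave an achievable rate region for synthesizing a latent Gaussian tree from a latent codebook and a sign codebook. We determine the optimal region for every latent Gaussian tree, with a strong converse. If the channel noise is held fixed, the region has a closed form. It agrees with theirs for a star, and it shows that a separately indexed sign codebook saves less than one bit per sample, however many hidden nodes there are. If the terminals may choose their own noise, their region is never optimal: two levels of additive Gaussian noise already give a strictly smaller latent rate. We also find the order of this gain for separately indexed codebooks. Raising the sum rate by $\delta$ above its minimum lowers the optimal latent rate by $\exp(-\Theta((\log(1/\delta))^{1/3}))$, which exceeds every positive power of $\delta$.
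\end{abstract}

\section{Introduction}

Let $\X=[X_1,\dots,X_n]'$ be the observed part of a latent Gaussian tree. Suppose that $n$ terminals, one for each observable, must together produce many independent samples of $\X$. Each terminal has private noise for free, while shared randomness is counted. Reversing the sign of a hidden variable does not change the law of $\X$, so some of the shared randomness can be supplied as sign bits.

The simplest example is a star, $X_i=\alpha_iY+Z_i$. The terminals share a real codeword $y^N$ of rate $R_Y$ and a sign codeword $b^N$ of rate $R_B$, and terminal $i$ outputs $\alpha_ib_ty_t+Z_{i,t}$ at time $t$. Moharrer et al.\ \cite[Theorems 3 and 4]{mwad} found rates at which the output approaches the target in total variation, and showed that their region is largest for uniform signs. With that choice it reads
\begin{align}\label{eq:old}
R_Y\ge I(\X;|\Y|),\qquad R_Y+R_B\ge I(\X;\Y),
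\end{align}
where $\Y$ is the hidden vector and $|\Y|$ is the vector of its absolute values. (The latent input of \cite{mwad} is $\Y$ multiplied by independent signs. For uniform signs it carries the same information about $\X$ as $|\Y|$.) The same authors stated this region for general trees in \cite{layered,tree}. Both papers leave the converse open.

Several other works bear on the question. Synthesis from a single shared index goes back to Wyner \cite{wyner}, and its main tool is soft covering \cite{hv,cuff}. Yu and Tan \cite{yutan} proved a strong converse for finite alphabets. Liu et al.\ \cite{lccv} expressed Wyner's common information of a Gaussian vector as a determinant maximization, and Hasan et al.\ \cite{hasan} solved that program for stars. These results concern only the sum rate. With two indices, the problem is one of multiple-access resolvability \cite{steinberg}. For finite alphabets and vanishing error, that region was found by Frey et al.\ \cite{frey}, and for cooperating encoders by Helal et al.\ \cite{helal}.

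In this paper we settle the optimality of \eqref{eq:old} and improve on it. Theorem \ref{thm:region} gives the optimal region for every latent Gaussian tree, including trees with internal observables. Outside the region, the total variation tends to one. Theorem \ref{thm:fixed} evaluates the region when the channel noise is fixed, and in particular supplies the converse to \cite[Theorem 3]{mwad}. Theorem \ref{thm:gain} shows that the first bound in \eqref{eq:old} can nevertheless be beaten, for every tree with leaf observables. It is enough for the terminals to lower their noise variance at a small fraction of the times. Theorem \ref{thm:order} shows that, for separately indexed codebooks near the minimum sum rate, no local processing gives a gain of larger order.

The improvement comes from a simple effect. We multiply the density of the codeword symbols by a ripple of frequency $\rho$. Gaussian noise damps the ripple by a factor $e^{-c\rho^2}$, so the output is cheap to repair. The information carried by a sign, however, is not an analytic function of the signal amplitude, and it responds to the ripple at the much larger order $e^{-c'\rho^{2/3}}$. Oscillating perturbations are a standard device in deconvolution lower bounds \cite{fan}, and Abbe and Zheng \cite{abbe} perturbed Gaussian inputs to improve rates in other networks.

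Section \ref{sec:form} describes the codes and the sign patterns they can use. Section \ref{sec:main} presents the rate regions, and Section \ref{sec:concl} concludes. The longer proofs are in the appendices.

\section{Problem Formulation}\label{sec:form}

\subsection{The signal model and the synthesis codes}

The target is $p=N(0,\Sigma)$, the law of the $n\ge2$ observables of a Gaussian tree whose edge correlations have absolute values in $(0,1)$. Thus $\Sigma\succ0$ and $\Sigma$ has no zero entry. Except in the leaf model defined below, these are the only properties we use. Logarithms are natural, and $\|\cdot\|_{TV}$ takes values in $[0,1]$.

We fix a group $\mathcal G\subseteq\{-1,1\}^n$ of allowed sign patterns, with $-\mathbf 1\in\mathcal G$. A pattern $b$ acts on vectors coordinatewise, and $b\lambda$ denotes the image of a measure $\lambda$ under this action.

A \emph{code} of length $N$ has independent uniform indices $W_Y$ and $W_B$, taking $M_Y$ and $M_B$ values. Given $W_Y$, the terminals independently generate sequences $V_i^N\in\mathbb R^N$, each with an arbitrary law. The output is
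\begin{align}\label{eq:code}
\X_t=\B_t\V_t,\qquad \B_t\in\mathcal G,\quad t=1,\dots,N.
\end{align}
The code is \emph{separate} if $\B^N$ is a function of $W_B$, as in \cite[Theorem 3]{mwad}. It is \emph{nested} if $\B^N$ may depend on both indices.

A diagonal matrix $\D$ is \emph{admissible} if $0\prec\D\preceq\Sigma$. A code \emph{has noise $\D$} if $\V_t=\mathbf u_t(W_Y)+\Z_t$, where the codewords $\mathbf u^N$ are arbitrary and the $\Z_t$ are i.i.d.\ $N(0,\D)$, independent of the indices. Without this requirement we call the code \emph{unrestricted}.

A sequence of codes has rates $(R_Y,R_B)\in[0,\infty)^2$ if $\limsup N^{-1}\log M_Y\le R_Y$ and $\limsup N^{-1}\log M_B\le R_B$. The pair is \emph{achievable} if some such sequence has output laws $q_N$ with $\|q_N-p^N\|_{TV}\to0$.

The \emph{leaf model} is the setting of \cite{mwad}. All observables are leaves, $\Y$ consists of their $k$ hidden neighbors, and
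\[
\X=\A\Y+\Z,\qquad \Z\sim N(0,\Sz).
\]
Each row of $\A$ has exactly one nonzero entry, no column vanishes, and $\Y$ has a nonsingular covariance. The group $\mathcal G$ consists of the $2^k$ patterns that are constant on siblings. Since the noise is symmetric, the channel of \cite{mwad} is \eqref{eq:code} with noise $\Sz$ and $\mathbf u_t=\A\mathbf y_t$.

\subsection{The sign patterns available to a separate codebook}

A minimal tree has one sign ambiguity for each hidden node \cite[Theorem 1]{mwad}. One might hope to randomize all of them independently of the latent codeword. Theorem \ref{thm:sign}, proved in Appendix \ref{app:sign}, shows that only the global sign can be randomized in this way.

\begin{thm}\label{thm:sign}
For every $\epsilon>0$ there is $\eta>0$ with the following property. If $\beta$ is a law on $\{-1,1\}^n$, $\nu$ is a law on $\mathbb R^n$, and $\|\sum_b\beta(b)\,b\nu-p\|_{TV}\le\eta$, then $\beta(\{c,-c\})\ge1-\epsilon$ for some pattern $c$.
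\end{thm}

Next we measure what the global sign is worth. For a law $\lambda$ on $\mathbb R^n$, let $\V\sim\lambda$, and let $S$ be an independent uniform sign. Write $\lambda^s$ for the law of $S\V$, and put
\[
J(\lambda)=I(S;S\V)=\KL(\lambda\|\lambda^s)\in[0,\log2].
\]
Throughout the paper, for $\omega\ge0$ and real $r$,
\begin{align}\label{eq:Phi}
\tau=1+\omega^2,\qquad \kappa(\omega)=\frac1{\tau\cosh(\pi\omega/2)},\qquad
\Phi(r)=\int_0^\infty\kappa(\omega)e^{-\tau r^2/2}\,d\omega .
\end{align}
The following lemma describes the binary-input Gaussian channel. We claim no novelty for it; analyticity in the signal-to-noise ratio is studied in \cite{gwsv}.

\begin{lem}\label{lem:Phi}
We have $J(N(u,\Id))=\log2-\Phi(\|u\|)$. The function $\Phi$ is not real analytic at $0$.
\end{lem}

\begin{proof}
Let $r=\|u\|$, $\zeta\sim N(0,1)$ and $g(y)=e^y\log(1+e^{-2y})$. The likelihood ratio of $N(-u,\Id)$ to $N(u,\Id)$ is $e^{-2u'x}$, so
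\[
\log2-J(N(u,\Id))=E\log(1+e^{-2r(r+\zeta)})=e^{-r^2/2}Eg(r\zeta).
\]
Recall that $\int_0^\infty v^{z-1}\log(1+v)\,dv=\pi/(z\sin\pi z)$ for $-1<\operatorname{Re}z<0$. Taking $v=e^{-2y}$ and $z=-(1-i\omega)/2$ gives
\[
\int g(y)e^{-i\omega y}dy=\frac{\pi}{(1-i\omega)\cosh(\pi\omega/2)}.
\]
By Fourier inversion, $Eg(r\zeta)=\int_0^\infty\kappa(\omega)e^{-r^2\omega^2/2}d\omega$, which proves the formula. For $j\ge1$, the Taylor coefficient of $r^{2j}$ in $\Phi$ has absolute value
\[
\frac1{2^jj!}\int_0^\infty\tau^j\kappa(\omega)\,d\omega
\ge\frac1{2^jj!}\int_0^\infty\omega^{2j-2}e^{-\pi\omega/2}d\omega
=\frac{(2/\pi)^{2j-1}(2j-2)!}{2^jj!}.
\]
Hence the Taylor series has radius of convergence zero.
\end{proof}

\section{Main Results}\label{sec:main}

\subsection{The optimal rate region for the output $\X$}

Let $\mathcal D$ be the set of all product probability measures on $\mathbb R^n$ for unrestricted codes, and the set $\{N(u,\D):u\in\mathbb R^n\}$ for codes with noise $\D$. Both sets are weakly closed and invariant under sign changes. A \emph{decomposition} is a random element $\lambda$ of $\mathcal D$ with $E\lambda=p$. We couple it with $\X\sim p$ by drawing $\X$ from $\lambda$. Square brackets denote the orbit under $\{\mathbf 1,-\mathbf 1\}$ for separate codes, and the orbit under $\mathcal G$ for nested codes.

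Theorem \ref{thm:region}, proved in Appendix \ref{app:region}, covers all four classes of codes.

\begin{thm}\label{thm:region}
A pair $(R_Y,R_B)$ is achievable if and only if some decomposition satisfies
\begin{align}\label{eq:region}
R_Y\ge I(\X;[\lambda]),\qquad R_Y+R_B\ge I(\X;\lambda).
\end{align}
For any other pair, every sequence of codes with these rates has $\|q_N-p^N\|_{TV}\to1$.
\end{thm}

For separate codes the first bound has a more convenient form. Given $[\lambda]$, the law of $\X$ is a mixture of $\lambda$ and its reflection. Since $p$ is even and divergence is convex, whenever $I(\X;\lambda)<\infty$ we have
\begin{align}\label{eq:J}
I(\X;[\lambda])\ge E\,\KL(\lambda^s\|p)=I(\X;\lambda)-EJ(\lambda).
\end{align}
Equality holds if the law of $\lambda$ is invariant under reflection. Reflecting $\lambda$ with probability $1/2$ changes neither $I(\X;\lambda)=E\,\KL(\lambda\|p)$ nor $EJ(\lambda)$. For separate codes we may therefore replace $I(\X;[\lambda])$ in \eqref{eq:region} by $I(\X;\lambda)-EJ(\lambda)$.

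\subsection{Synthesis of $\X$ under three kinds of local noise}

For admissible $\D$, write $\X=\U+\Z$ with independent $\U\sim N(0,\Sigma-\D)$ and $\Z\sim N(0,\D)$. Let $s_1\ge\dots\ge s_n\ge0$ be the eigenvalues of $\D^{-1/2}\Sigma\D^{-1/2}-\Id$. Since $\Sigma$ is not diagonal, $s_1>0$. Define
\begin{align*}
\Rs(\D)&=\frac12\log\frac{\det\Sigma}{\det\D},\\
R_\pm(\D)&=\Rs(\D)-\log2+\int_0^\infty\kappa(\omega)\prod_{j=1}^n(1+\tau s_j)^{-1/2}\,d\omega .
\end{align*}
Rescaling the coordinates commutes with sign changes and preserves product measures. In the proofs we therefore take $\D=\Id$. Then $R_\pm(\D)=\Rs(\D)-\log2+E\Phi(\|\U\|)$.

\subsubsection{Channel Synthesis with Fixed Gaussian Noise}

\begin{thm}\label{thm:fixed}
$(1)$ For every tree and every admissible $\D$, separate codes with noise $\D$ achieve exactly the pairs with
\[
R_Y\ge R_\pm(\D),\qquad R_Y+R_B\ge\Rs(\D).
\]

$(2)$ In the leaf model, nested codes with noise $\Sz$ achieve exactly the region \eqref{eq:old}.

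The strong converse holds in both cases.
\end{thm}

\begin{proof}
If $\lambda=N(\U,\D)$ and $E\lambda=p$, then characteristic functions force $\U\sim N(0,\Sigma-\D)$. So there is only one decomposition, and $I(\X;\lambda)=\Rs(\D)$. Its law is invariant under reflection. Part $(1)$ follows from Theorem \ref{thm:region}, \eqref{eq:J} and Lemma \ref{lem:Phi}. In part $(2)$, $\U=\A\Y$, and knowing its orbit is the same as knowing $|\Y|$.
\end{proof}

\begin{rmk}
For a star with $\D=\Sz$ the two regions coincide, so the region of \cite[Theorem 3]{mwad} with uniform signs is optimal for its channel. For $k\ge2$ we have $R_\pm(\Sz)>I(\X;|\Y|)$, because different pairs $\pm y$ with the same absolute values give different output laws. Thus two separately indexed codebooks cannot attain \eqref{eq:old} on this channel. Their saving $\Rs-R_\pm$ is less than $\log2$ for every $k$.
\end{rmk}

\begin{rmk}
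For $k\ge2$, the schemes of \cite{mwad,layered,tree} choose the latent symbol according to the current sign pattern. Our converses do not cover that dependence; part $(2)$ attains the stated region with a latent codeword determined by its own index. We count all randomness shared by the terminals, and do not treat the auxiliary codebooks that these papers use to build one hidden layer from another. Finally, the appendix of \cite{mwad} also asks that $\X^N$ be asymptotically independent of $W_B$. We do not impose this. If it holds, fixing a good value of $W_B$ gives a code with $R_B=0$, and Theorem \ref{thm:fixed} forces $R_Y\ge\Rs(\D)$.
\end{rmk}

\subsubsection{Channel Synthesis with Two Noise Levels}

Call a code \emph{two-level} if $\V_t=\mathbf u_t(W_Y)+\sigma_t(W_Y)\Z_t$, where the $\Z_t$ are i.i.d.\ $N(0,\D)$ and $\sigma_t^2\in\{1,d\}$ for a constant $d\in(0,1)$. The channel still has additive Gaussian noise, but the codeword marks times at which the noise is reduced. Put
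\[
c_0=\tfrac32(\pi/2)^{2/3}.
\]
The next theorem is proved in Appendix \ref{app:gain}.

\begin{thm}\label{thm:gain}
$(1)$ For every tree and every admissible $\D$, as $\delta\downarrow0$, separate two-level codes achieve pairs with $R_Y+R_B\le\Rs(\D)+\delta$ and
\[
R_Y\le R_\pm(\D)-\exp\Big(-(c_0+o(1))\big((2+2/s_1)\log(1/\delta)\big)^{1/3}\Big).
\]

$(2)$ In every leaf model and for every $\delta>0$, nested two-level codes achieve a pair with
\[
R_Y<I(\X;|\Y|),\qquad R_Y+R_B\le I(\X;\Y)+\delta.
\]
\end{thm}

Thus the achievable region strictly contains \eqref{eq:old} in every leaf model. For a star, part $(1)$ shows this with the same two separately indexed codebooks as in \cite[Theorem 3]{mwad}. By Theorem \ref{thm:fixed}, some change of the noise is necessary for such a gain.

\subsubsection{Channel Synthesis with Arbitrary Local Processing}

Let $\D^*$ maximize $\det\D$ over admissible matrices. It exists by compactness and is unique by strict concavity of $\log\det$. The value $C=\Rs(\D^*)$ is Wyner's common information of $\X$ \cite{lccv}. For $\delta\ge0$, let $R^*(\delta)$ be the infimum of $R_Y$ over the pairs with $R_Y+R_B\le C+\delta$ that are achievable by unrestricted separate codes. Theorem \ref{thm:order}, proved in Appendix \ref{app:order}, shows that the exponent $1/3$ above is exact.

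\begin{thm}\label{thm:order}
For every tree, the minimum achievable sum rate is $C$, and $R^*(0)=R_\pm(\D^*)$. With $s_1$ computed from $\D^*$, as $\delta\downarrow0$,
\[
c_0-o(1)\ \le\ \frac{-\log\big(R^*(0)-R^*(\delta)\big)}{(\log(1/\delta))^{1/3}}\ \le\ c_0\Big(2+\frac2{s_1}\Big)^{1/3}+o(1).
\]
\end{thm}

\begin{rmk}
For a star with unit variances, $\D^*=\Sz$ if and only if none of the numbers $|\alpha_i|/\sqrt{1-\alpha_i^2}$ exceeds the sum of the others \cite[Theorem 2]{hasan}. In that case the corner of \eqref{eq:old} lies on the boundary of the unrestricted region, and $R^*$ leaves that corner with infinite slope. For all other stars, both bounds in \eqref{eq:old} can be beaten.
\end{rmk}

\section{Conclusion}\label{sec:concl}

We found the optimal rate region, with a strong converse, for synthesizing a latent Gaussian tree from a latent codebook and a separate or nested sign codebook. The previously known region is exact for nested codes with the noise of the tree, and is strictly suboptimal once a second noise level is allowed. For separate codes we determined the order of the optimal gain near the minimum sum rate. The two constants in Theorem \ref{thm:order} do not match, and we have no closed form for $R^*(\delta)$ at fixed $\delta>0$. Both questions remain open.

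\appendix

\section{Proof of Theorem \ref{thm:sign}}\label{app:sign}

Suppose the claim fails for some $\epsilon$. Take counterexamples $(\beta_j,\nu_j)$ whose mixtures tend to $p$ in total variation. The Euclidean norm has the same law under $\nu_j$ as under its mixture, so $(\nu_j)$ is tight. A subsequential limit satisfies $\sum_b\beta(b)\,b\nu=p$, and the support of $\beta$ lies in no pair $\{c,-c\}$. In particular $\nu$ has a density $f$. Writing $p$ also for the Gaussian density,
\[
p(x)=\sum_b\beta(b)f(bx)\quad\text{for almost every }x.
\]

Let $\beta_0$ be the smallest positive value of $\beta$. Take $x$ such that this identity holds at all sign changes of $x$. Some $c$ in the support has $f(cx)\ge p(x)$. Choose $\tilde c\ne\pm c$ in the support, and put $h=c\tilde c$. Then $p(hx)\ge\beta(\tilde c)f(cx)\ge\beta_0p(x)$. By continuity of $p$,
\begin{align}\label{eq:ratio}
\max_{h\ne\pm\mathbf 1}p(hx)\ge\beta_0\,p(x)\quad\text{for all }x.
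\end{align}

Since $\Sigma$ has no zero entry, the quadratic forms $x\mapsto(hx)'\Sigma^{-1}(hx)$ are distinct for distinct pairs $\{h,-h\}$. Choose $x$ at which their values are distinct, and replace $x$ by a sign change that gives the smallest value. Then $p(thx)/p(tx)\to0$ as $t\to\infty$, for every $h\ne\pm\mathbf 1$. This contradicts \eqref{eq:ratio}. \qed

\section{Proof of Theorem \ref{thm:region}}\label{app:region}

The probability measures on $\mathbb R^n$ form a Polish space under weak convergence. So does its quotient by a finite sign group. The orbit map is continuous and has a Borel right inverse.

\subsection{Achievability}

We use the truncated second-moment proof of soft covering \cite{cuff}. Let $\lambda$ satisfy \eqref{eq:region}. For nested codes, write $\lambda=\B\nu$, where $\nu$ is a Borel representative of $[\lambda]$ and $\B\in\mathcal G$ is a function of $\lambda$. For separate codes, let $\nu=\lambda$ and let $\B$ be independent and uniform on $\{\pm\mathbf 1\}$. In either case draw $\X$ from $\B\nu$. Then, using \eqref{eq:J} in the separate case,
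\[
\X\sim p,\qquad I(\X;\nu)\le R_Y,\qquad I(\X;\nu,\B)\le R_Y+R_B.
\]

Fix $\epsilon>0$, and set $M_Y=\lceil e^{N(R_Y+2\epsilon)}\rceil$ and $M_B=\lceil e^{NR_B}\rceil$. Draw the symbols $\nu_t(w)$, $w\le M_Y$, as independent copies of $\nu$. For a nested code, draw each $b_t(w,v)$, $v\le M_B$, independently from the law of $\B$ given $\nu=\nu_t(w)$. For a separate code, draw each $b_t(v)$ independently from the law of $\B$. Given $W_Y=w$, the terminals generate $\V_t\sim\nu_t(w)$ independently over $t$. They can do this locally because $\nu_t(w)$ is a product measure.

For a generic codeword pair, let $f$ be the density of $\prod_t\B_t\nu_t$ with respect to $p^N$. Define
\[
\bar f=E[f\mid\nu^N],\qquad
f^\circ=f\cdot1\{f\le e^{N(R_Y+R_B+\epsilon)},\ \bar f\le e^{N(R_Y+\epsilon)}\},\qquad a=Ef^\circ .
\]
We have $Ef=1$, so $a\le1$. The law of large numbers for the two information densities gives $e_N:=\int(1-a)\,dp^N\to0$.

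The output density is an average of $M_YM_B$ copies of $f$. At a fixed point, the variance of the corresponding average of $f^\circ$ has three parts.
\begin{itemize}
\item Identical index pairs contribute at most $E(f^\circ)^2/(M_YM_B)\le e^{-N\epsilon}$.
\item Pairs sharing only $w$ have covariance $\operatorname{Var}E[f^\circ\mid\nu^N]\le e^{N(R_Y+\epsilon)}$. They contribute at most $e^{-N\epsilon}$.
\item Pairs with different $w$ are independent, unless the code is separate and they share $v$. In that case $0\le E[f^\circ\mid\B^N]\le E[f\mid\B^N]=1$, since $p$ is even. Their covariance is then at most $1-a$.
\end{itemize}
Hence $2E\|q_N-p^N\|_{TV}\le2e_N+(2e^{-N\epsilon}+e_N)^{1/2}\to0$. Choose a good codebook for each $N$, and let $\epsilon\downarrow0$ by a diagonal argument.

\subsection{Strong converse}

Suppose codes with rates $(R_Y,R_B)$ satisfy $\|q_N-p^N\|_{TV}\le1-\epsilon$ along a subsequence, for some $\epsilon\in(0,1)$. We construct a decomposition satisfying \eqref{eq:region}. We first combine a change of measure, as in \cite{tw}, with wringing, as in \cite{ahlswede}.

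\emph{Step 1: change of measure.} Let $P$ be the law of $(W_Y,W_B,\V^N)$. The common part $q_N\wedge p^N$ has mass at least $\epsilon$. Let $\tilde P$ be the probability measure whose density with respect to $P$ is proportional to $\frac{d(q_N\wedge p^N)}{dq_N}(\X^N)$. Then $\tilde P\le P/\epsilon$ and $\tilde P_{\X^N}\le p^N/\epsilon$. With $L=\log(1/\epsilon)$,
\[
\KL(\tilde P\|P)\le L,\qquad\KL(\tilde P_{\X^N}\|p^N)\le L.
\]

\emph{Step 2: wringing.} For a set $G$ of times, let $O_G=(\V_t,\B_t)_{t\in G}$ and
\[
\Delta(G)=\KL(\tilde P_{W_Y,O_G}\|P_{W_Y,O_G})\in[0,L].
\]
Start from the empty set, and add a time whenever doing so increases $\Delta$ by more than $L/\sqrt N$. This stops at a set $G$ with $|G|\le\sqrt N$. Let $T$ be independent and uniform on the complement $G^c$. Put
\[
Q=(O_G,T),\qquad W=(W_Y,Q).
\]

Under $P$, the sequences $\V^N$ and $\B^N$ are independent given $W_Y$. So under $P$ the law of $(\V_T,\B_T)$ given $W$ is a product $\nu_W\otimes\beta_W$. Moreover $\nu_W\in\mathcal D$. Indeed, independent sequences $V_i^N$ stay independent when each is conditioned on some of its own coordinates, and for a code with noise $\D$ this conditioning has no effect. For a separate code, $\beta_W$ depends only on $Q$, and we write $\beta_Q$.

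From now on, expectations and information quantities of the code are taken under $\tilde P$. The stopping rule, the chain rule and Pinsker's inequality give
\begin{align}\label{eq:wring}
E\|\tilde P_{\V_T,\B_T|W}-\nu_W\otimes\beta_W\|_{TV}\to0 .
\end{align}

\emph{Step 3: the rates.} Let $F$ be any function of the two indices. Divergence from a product measure is superadditive, and $I(F;\X_{G^c}|\X_G)\le H(F)$. Therefore
\[
|G^c|\;E\,\KL(\tilde P_{\X_T|\X_G,F,T}\|p)\le E\,\KL(\tilde P_{\X_{G^c}|\X_G,F}\|p^{|G^c|})\le L+H(F).
\]
Now $O_G$ and $(\X_G,\B_G)$ determine each other, and $H(\B_G)\le n\sqrt N\log2$. Take $F=\B_G$, then $F=(\B_G,W_Y)$, and then $F=(W_Y,W_B)$. We obtain
\begin{gather}
E\|\tilde P_{\X_T|Q}-p\|_{TV}\to0,\label{eq:marg}\\
I(\X_T;W)\le R_Y+o(1),\qquad I(\X_T;W,\B_T)\le R_Y+R_B+o(1).\label{eq:rates}
\end{gather}

\emph{Step 4: the signs.} For a nested code put $\hat\B=\B_T$. For a separate code, let $\bar\nu_Q=E[\nu_W|Q]$. Averaging \eqref{eq:wring} given $Q$ and using \eqref{eq:marg},
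\[
E\Big\|\sum_b\beta_Q(b)\,b\bar\nu_Q-p\Big\|_{TV}\to0.
\]
Let $c_Q$ maximize $\beta_Q(\{c,-c\})$ over $c\in\mathcal G$. By Theorem \ref{thm:sign}, the maximum tends to one in probability. By \eqref{eq:wring}, $\tilde P(\B_T=\pm c_Q)\to1$. Put $\hat\B=\B_T$ on this event and $\hat\B=c_Q$ otherwise.

In both cases let $\lambda_N=\hat\B\nu_W\in\mathcal D$. Then $\lambda_N$ is a function of $(W,\B_T)$, and $[\lambda_N]$ is a function of $W$. By \eqref{eq:wring}, the law of $(W,\B_T,\V_T)$ is within $o(1)$ in total variation of $\tilde P_{W,\B_T}\otimes\nu_W$. Hence the law of $(\X_T,\lambda_N)$ is within $o(1)$ of that of $(\hat\X_N,\lambda_N)$, where $\hat\X_N$ is drawn from $\lambda_N$. In particular $E\lambda_N\to p$, by \eqref{eq:marg}.

\emph{Step 5: the limit.} The mean measures $E\lambda_N$ are tight. By Markov's inequality and Prokhorov's theorem, so are the laws of the $\lambda_N$. Along a further subsequence, $\lambda_N$ converges in law to some $\lambda$. Since $\mathcal D$ is closed, $\lambda$ is a decomposition.

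For bounded continuous $g$ and $h$, we have $Eg(\hat\X_N)h(\lambda_N)=E[h(\lambda_N)\int g\,d\lambda_N]$, and the expression in brackets is bounded and continuous in $\lambda_N$. So $(\X_T,\lambda_N)$ converges in law to $(\X,\lambda)$, and $(\X_T,[\lambda_N])$ converges in law to $(\X,[\lambda])$. Mutual information is lower semicontinuous under convergence in law. Data processing and \eqref{eq:rates} now give \eqref{eq:region}. \qed

\section{Proof of Theorem \ref{thm:gain}}\label{app:gain}

Take $\D=\Id$, so that $\Sigma\succeq\Id$. For $0<\theta\le1$, let $\U_\theta\sim N(0,\Sigma-\theta\Id)$ and $\K_\theta=\Id-\theta\Sigma^{-1}$, and let $\phi_\theta$ be the density of $N(0,\theta\Id)$. Thus $\U=\U_1$. We first show that a ripple in the law of $\U$ can be cancelled exactly, at small cost.

\begin{lem}\label{lem:ripple}
Let $\psi(u)=\sum_la_l\cos(\xi_l'u)$ be a finite sum with $\sum_l|a_l|\le1$, $\|\xi_l\|\le\rho$ and $\exp(-\xi_l'\K_1\xi_l/2)\le\eta$. Put $d=1/(2+\rho^2)$. There is a decomposition $\lambda$ taking values of the forms $N(u,\Id)$ and $N(u,d\Id)$, in which the values $N(u,\Id)$ carry the weight $(1+\psi(u))P_\U(du)/(1+2\eta)$, and
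\begin{align}\label{eq:cost}
I(\X;\lambda)\le\Rs(\D)+2n\eta\log(2+\rho^2).
\end{align}
\end{lem}

\begin{proof}
If $\X$ is $\U_\theta$ plus independent $N(0,\theta\Id)$ noise, then $\U_\theta$ given $\X=x$ has law $N(\K_\theta x,\theta\K_\theta)$. Hence
\begin{align}\label{eq:damp}
E[\cos(\xi'\U_\theta)\phi_\theta(x-\U_\theta)]=e^{-\theta\xi'\K_\theta\xi/2}\cos(\xi'\K_\theta x)\,p(x).
\end{align}
Let $\tilde\xi_l=\K_d^{-1}\K_1\xi_l$. Since $\K_d\succeq(1-d)\Id$ and $0\preceq\K_1\preceq\Id$,
\[
d\,\tilde\xi_l'\K_d\tilde\xi_l\le\frac{d\rho^2}{1-d}<1.
\]
Define
\[
\tilde\psi(u)=\sum_la_l\exp\Big(\frac{d\,\tilde\xi_l'\K_d\tilde\xi_l-\xi_l'\K_1\xi_l}2\Big)\cos(\tilde\xi_l'u).
\]
Then $|\tilde\psi|\le e^{1/2}\eta\le2\eta$. By \eqref{eq:damp}, the two ripples have the same effect on the output, so
\[
E[(1+\psi(\U_1))\phi_1(x-\U_1)]+E[(2\eta-\tilde\psi(\U_d))\phi_d(x-\U_d)]=(1+2\eta)\,p(x).
\]
Both weights are nonnegative. Dividing by $1+2\eta$ gives a decomposition in which the second kind of component has probability $w\le4\eta$. Finally, with $h$ denoting differential entropy,
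\[
I(\X;\lambda)=h(p)-Eh(\lambda)=\Rs(\D)+\frac{wn}2\log\frac1d,
\]
which gives \eqref{eq:cost}.
\end{proof}

For such a decomposition, the codes of Appendix \ref{app:region} are two-level. We will also use the identity
\begin{align}\label{eq:saddle}
\min_{y>0}\Big(\frac{\pi y}2+\frac{\rho^2}{2y^2}\Big)=c_0\rho^{2/3},\qquad\text{attained at }y_\rho=(2\rho^2/\pi)^{1/3}.
\end{align}

\subsection{Separate codes}

Let $\xi$ be an eigenvector of $\Sigma-\Id$ for $s_1$, with large norm $\rho$. Apply Lemma \ref{lem:ripple} with
\[
\psi(u)=-\cos(\xi'u),\qquad\eta=\exp\Big(-\frac{\rho^2s_1}{2(1+s_1)}\Big).
\]
Note that $|E\psi(\U)|=e^{-\rho^2s_1/2}\le\eta$. Discard the nonnegative contribution of the low-noise components to $EJ(\lambda)$. Lemma \ref{lem:Phi} then gives
\[
EJ(\lambda)\ge\frac{E[(1+\psi(\U))(\log2-\Phi(\|\U\|))]}{1+2\eta}
\ge\log2-E\Phi(\|\U\|)+\Gamma(\rho)-O(\eta),
\]
where $\Gamma(\rho)=E[\cos(\xi'\U)\Phi(\|\U\|)]$. By \eqref{eq:Phi},
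\[
\Gamma(\rho)=\int_0^\infty\kappa(\omega)\prod_j(1+\tau s_j)^{-1/2}\exp\Big(-\frac{\rho^2s_1}{2(1+\tau s_1)}\Big)d\omega .
\]
The integrand is positive, $\kappa(\omega)\ge e^{-\pi\omega/2}/\tau$, and $s_1/(1+\tau s_1)\le\omega^{-2}$. Restricting the integral to $[y_\rho,y_\rho+1]$ and using \eqref{eq:saddle},
\[
\Gamma(\rho)\ge\exp(-c_0\rho^{2/3}-O(\log\rho)).
\]

For small $\delta$, let $\rho$ be the largest solution of $2n\eta\log(2+\rho^2)=\delta$. Then $\rho^2=(2+2/s_1+o(1))\log(1/\delta)$. By Theorem \ref{thm:region} and the discussion of \eqref{eq:J}, the pair
\[
R_Y=I(\X;\lambda)-EJ(\lambda),\qquad R_B=EJ(\lambda)
\]
is achievable. Its sum is at most $\Rs(\D)+\delta$, and $R_Y\le R_\pm(\D)-\Gamma(\rho)+O(\delta)$. Since $\delta=o(\Gamma(\rho))$, part $(1)$ follows.

\subsection{Nested codes}

Rescale so that $\Sz=\Id$. Let $\gamma$ be the density of $\Y$. With sums over $b\in\{-1,1\}^k$, define
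\[
\bar\gamma(y)=2^{-k}\sum_b\gamma(by),\qquad
\mu_y=\sum_b\frac{\gamma(by)}{2^k\bar\gamma(y)}N(\A(by),\Id),\qquad
F(y)=h(\mu_y)-h(N(0,\Id)).
\]
Here $\mu_y$ is the law of $\X$ given $|\Y|=|y|$. The function $F$ is even in each coordinate, lies in $[0,k\log2]$, and is continuous by dominated convergence. Also
\[
I(\X;|\Y|)=I(\X;\Y)-EF(\Y).
\]
The Fourier transform of $F\bar\gamma$ is $\chi(t)=E[F(\Y)\prod_j\cos(t_jY_j)]$.

For $t\in\mathbb R^k$, let $\xi_b=\A(\A'\A)^{-1}(bt)$. Choose $\sigma\in\{-1,1\}$ with $\sigma\chi(t)=|\chi(t)|$, and put
\[
\psi(u)=\sigma2^{-k}\sum_b\cos(\xi_b'u),\qquad\text{so that}\qquad\psi(\A y)=\sigma\prod_j\cos(t_jy_j).
\]
The norms $\|\xi_b\|$ are comparable to $\|t\|$, and $\K_1$ is positive definite on the range of $\A$. So Lemma \ref{lem:ripple} applies with $\rho=O(\|t\|)$ and $\eta=e^{-c\|t\|^2}$, for a constant $c>0$.

The orbit $[\lambda]$ reveals the noise level. At level one it is equivalent to $|y|$. The weight $1+\psi(\A y)$ is invariant under sign changes, so it leaves the conditional law of the signs given $|y|$ unchanged. Thus
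\[
I(\X;\lambda\mid[\lambda])\ge\frac{E[(1+\psi(\A\Y))F(\Y)]}{1+2\eta}=EF(\Y)+|\chi(t)|-O(\eta).
\]
Subtracting this from \eqref{eq:cost} gives, for large $\|t\|$,
\begin{align}\label{eq:nested}
I(\X;[\lambda])\le I(\X;|\Y|)-|\chi(t)|+O(e^{-c\|t\|^2}\log\|t\|).
\end{align}

Suppose that $|\chi(t)|\le e^{-c\|t\|^2/2}$ for all large $\|t\|$. Fourier inversion would make $F\bar\gamma$ real analytic. Since $\bar\gamma$ is positive and analytic, $F$ would be real analytic too. But if $\mathbf a\ne0$ is the first column of $\A$, then $\mu_{(r,0,\dots,0)}=N(r\mathbf a,\Id)^s$. Therefore
\[
F(r,0,\dots,0)=\log2-\Phi(\|\mathbf a\|r),
\]
which is not analytic at $0$ by Lemma \ref{lem:Phi}.

Hence $|\chi(t)|>e^{-c\|t\|^2/2}$ along a sequence with $\|t\|\to\infty$. Far enough along it, \eqref{eq:nested} gives $I(\X;[\lambda])<I(\X;|\Y|)$, and \eqref{eq:cost} gives $I(\X;\lambda)\le I(\X;\Y)+\delta$. Theorem \ref{thm:region} completes the proof. \qed

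\section{Proof of Theorem \ref{thm:order}}\label{app:order}

Rescale so that $\D^*=\Id$. Let $\lambda$ be any decomposition into product measures with $I(\X;\lambda)<\infty$, and let $\mathbf m$ be the mean vector of $\lambda$.

\emph{Step 1: a small sum rate forces nearly Gaussian noise.} This is a quantitative form of the maximum-entropy argument that \cite{lccv} attributes to J.~Chen and C.~Nair. The matrix $\tilde\D=E\operatorname{Cov}(\lambda)$ is diagonal and satisfies $0\preceq\tilde\D\preceq\Sigma$. So $\Id+t(\tilde\D-\Id)$ is admissible for $0\le t<1$. Its determinant is largest at $t=0$, which gives $\operatorname{tr}\tilde\D\le n$. Consequently
\begin{align*}
E\,\KL(\lambda\|N(\mathbf m,\Id))&=I(\X;\lambda)+E\log p(\X)-E\log\phi_1(\X-\mathbf m)\\
&=I(\X;\lambda)-C+\tfrac12(\operatorname{tr}\tilde\D-n)\le I(\X;\lambda)-C.
\end{align*}
Thus $I(\X;\lambda)\ge C$, and equality forces $\lambda=N(\mathbf m,\Id)$ almost surely. By Theorems \ref{thm:region} and \ref{thm:fixed}, the minimum sum rate is $C$ and $R^*(0)=R_\pm(\D^*)$. The right-hand inequality of the theorem now follows from Theorem \ref{thm:gain}.

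For the left-hand inequality, assume $I(\X;\lambda)\le C+\delta$. Put $\theta=\|\lambda-N(\mathbf m,\Id)\|_{TV}$. Pinsker's and Jensen's inequalities give $E\theta\le\sqrt\delta$.

\emph{Step 2: the shape of the noise contributes little.} Using the common part of the two laws, write
\[
\lambda=(1-\theta)\mu+\theta\mu_1,\qquad N(\mathbf m,\Id)=(1-\theta)\mu+\theta\mu_2,
\]
with probability measures $\mu,\mu_1,\mu_2$. The label of the mixture component is independent of $S$. Revealing it increases $I(S;S\V)$ by an amount between zero and the binary entropy $h_2(\theta)$. Therefore
\[
J(\lambda)\le(1-\theta)J(\mu)+\theta\log2\le J(N(\mathbf m,\Id))+h_2(\theta)+\theta\log2 .
\]
Since $h_2(\theta)+\theta\log2\le3\sqrt\theta$, we get $EJ(\lambda)\le\log2-E\Phi(\|\mathbf m\|)+3\delta^{1/4}$. Together with \eqref{eq:J} and $I(\X;\lambda)\ge C$, this yields
\begin{align}\label{eq:reduce}
R^*(0)-I(\X;[\lambda])\le E\Phi(\|\U\|)-E\Phi(\|\mathbf m\|)+3\delta^{1/4}.
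\end{align}

\emph{Step 3: deconvolution.} The mixture $E\,N(\mathbf m,\Id)$ is within $\sqrt\delta$ of $p=E\,N(\U,\Id)$ in total variation. Comparing characteristic functions,
\[
|Ee^{i\xi'\mathbf m}-Ee^{i\xi'\U}|\le\min\{2,\ 2\sqrt\delta\,e^{\|\xi\|^2/2}\}.
\]
For $\zeta\sim N(0,\Id)$, \eqref{eq:Phi} gives $\Phi(\|u\|)=\int_0^\infty\kappa(\omega)\,Ee^{i\sqrt\tau\zeta'u}\,d\omega$. Also $\int_0^\infty\kappa=\Phi(0)=\log2<1$. So for every $\rho>0$,
\begin{align}\label{eq:split}
|E\Phi(\|\U\|)-E\Phi(\|\mathbf m\|)|\le2\sqrt\delta\,e^{\rho^2/2}+2\int_0^\infty\kappa(\omega)\Pr(\sqrt\tau\|\zeta\|>\rho)\,d\omega .
\end{align}

Fix $\epsilon\in(0,1)$ and take $\rho^2=(1-\epsilon)\log(1/\delta)$. The first term in \eqref{eq:split} equals $2\delta^{\epsilon/2}$. For the second, Chernoff's bound and the inequality $\sqrt\tau\le1+\omega$ give
\[
\Pr(\sqrt\tau\|\zeta\|>\rho)\le\epsilon^{-n/2}e^{-(1-\epsilon)\rho^2/(2\tau)},\qquad
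\kappa(\omega)\le\frac{2e^{\pi/2}}\tau e^{-\pi\sqrt\tau/2}.
\]
Apply \eqref{eq:saddle} with $y=\sqrt\tau$, and use $\int_0^\infty d\omega/\tau=\pi/2$. None of these bounds depends on $\lambda$. Hence \eqref{eq:reduce} and Theorem \ref{thm:region} give
\[
R^*(0)-R^*(\delta)\le3\delta^{1/4}+2\delta^{\epsilon/2}
+2\pi e^{\pi/2}\epsilon^{-n/2}\exp\Big(-c_0\big((1-\epsilon)^2\log(1/\delta)\big)^{1/3}\Big).
\]
The last term dominates as $\delta\downarrow0$. Letting $\epsilon\downarrow0$ afterwards proves the left-hand inequality. \qed

\end{document}
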